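\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\scrP}{\mathscr{P}}
\newcommand{\scrQ}{\mathscr{Q}}
\newcommand{\scrO}{\mathscr{O}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\title{Volume computation for the boolean quadric polytope\\
of a cycle via circulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Skipper found the volume of the boolean quadric polytope
$\scrP(C_m)$ of a cycle by measuring what the odd cycle inequalities
remove from its standard relaxation $\scrQ(C_m)$. Their proof rests on
polyhedral results of Padberg and on a determinant evaluation with six
cases. We give a short proof that needs neither. We view $\scrQ(C_m)$ as
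a polytope of circulations, and we use as coordinates the flows on the
chords of a Hamiltonian cycle. These coordinates show (i) that each
removed piece is a simplex, (ii) that its volume is $1/(2\,(2m)!)$, and
(iii) that nothing else has to be removed.

\medskip
\noindent\emph{Keywords:} volume, boolean quadric polytope, circulation,
odd cycle inequality, order polytope, alternating permutation

\noindent\emph{MSC:} 52B11, 52A38, 90C27
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and put
$d:=n+m$. Each $x\in\{0,1\}^V$ determines a \emph{binary point}
$(x,y)\in\R^d$, where $y_{ij}:=x_ix_j$ for $ij\in E$. The convex hull of
these points is the \emph{boolean quadric polytope} $\scrP(G)$. Its
standard relaxation $\scrQ(G)$ consists of the points of $[0,1]^d$ that
satisfy, for every edge $ij$,
\begin{align}
y_{ij} &~\geq~ 0, \tag{F0}\label{F0}\\
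x_i-y_{ij} &~\geq~ 0, \tag{F1}\\
x_j-y_{ij} &~\geq~ 0, \tag{F2}\\
1-x_i-x_j+y_{ij} &~\geq~ 0. \tag{F3}\label{F3}
\end{align}
If $G$ has no isolated vertex, these inequalities already force
$(x,y)\in[0,1]^d$.

The basic theory of the two polytopes is due to Padberg \cite{Padberg}.
Lee and Morris \cite{LM} proposed judging a relaxation by its volume, and
Ko, Lee and Steingr\'{\i}msson \cite{KLS} calculated $\vol(\scrQ(K_n))$.
Lee and Skipper \cite{LS} took up sparse graphs. Their main theorem
\cite[Theorem 19]{LS} says that for the cycle $C_m$, $m\geq 3$,
\begin{equation}\label{eq:main}
\vol(\scrP(C_m)) ~=~ \vol(\scrQ(C_m))-\frac{2^{m-2}}{(2m)!}
~=~ \frac{mA_{2m-1}}{2^m(2m)!}-\frac{2^{m-2}}{(2m)!}.
\end{equation}
Here the \emph{Euler number} $A_k$ counts the permutations $\pi$ of
$\{1,\dots,k\}$ with $\pi_1>\pi_2<\pi_3>\cdots$.

The proof in \cite{LS} takes two facts from \cite{Padberg}: the odd cycle
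inequalities cut $\scrQ(C_m)$ down to $\scrP(C_m)$, and each of them
removes a simplex. It then tabulates the vertices of such a simplex and
triangularizes their matrix, treating six types of rows. Recently, Lee
\cite{Lee} gave an efficient algorithm for $\vol(\scrP(G))$ on all
series-parallel graphs, and his method offers a second route to
\eqref{eq:main}. It describes the removed pieces by chaining triangle
inequalities in cut coordinates, and measures them by iterated
convolution in rotated coordinates (see \cite[\S4]{Lee}). It too takes
Padberg's description of $\scrP(G)$ as an input.

We prove \eqref{eq:main} directly from the definitions. The left-hand
sides of \ref{F0}--\ref{F3} form a circulation in a digraph with $2m$
nodes. Directed cycles of length $m$ are the binary points, and those of
length $2m$ are the fractional vertices of $\scrQ(C_m)$. The key
observation is that \emph{each chord of a long cycle closes a short one}.
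This exhibits the removed simplices, and Padberg's description follows in
a few lines. The chord flows also map each simplex onto the standard one,
with a Jacobian that reduces to a two-term determinant, so we never form
a matrix of vertices.

Our contribution is this argument; the geometric facts that it recovers
are known, and several ingredients have appeared before. The vertices and
facets in question were also determined in work on quantum contextuality
(see \cite{AQBTC}), where the vertices have been described as cycles that
wind around $C_m$ one or more times (see \cite{KOI}). For even cycles,
Bierhorst \cite{Bierhorst} obtained the decomposition into simplices, and
for $C_4$ he points out in \cite[\S2.3]{Bierhorst} that the quantities
which we call chord flows are barycentric coordinates. Our proof that the
removed pieces are disjoint is that of \cite[Theorem 4.1(a)]{Lee}. The
reduction of $\scrQ(G)$ to an order polytope is from \cite{KLS,LS}; we
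derive it by integrating out $y$ and folding $x$, as in
\cite[Lemma 2.1 and Proposition 4.4]{Lee}. We use none of these results
without proof.

In \S\ref{sec:order}, we express $\vol(\scrQ(G))$ as a count of
orderings. In \S\ref{sec:cycles}, we prove \eqref{eq:main}. In
\S\ref{sec:other}, which is not needed for \eqref{eq:main}, we recover
the results of \cite{LS} on stars, paths and bounded treewidth. In
\S\ref{sec:future}, we raise two questions.

\section{Order polytopes}\label{sec:order}

The \emph{order polytope} of $G$ (see \cite{Stanley}) is
\[
\scrO(G):=\left\{(t,r)\in[0,1]^V\times[0,1]^E ~:~
r_{ij}\leq \min(t_i,t_j) \text{ for } ij\in E\right\}.
\]
Let $e(G)$ be the number of linear orderings of the $d$ variables in
which each $r_{ij}$ lies below $t_i$ and $t_j$. The $d!$ orderings divide
the unit cube into congruent simplices, so $\vol(\scrO(G))=e(G)/d!$.

\begin{lem}\label{lem:Q}
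For every simple graph $G$,
\[
2^m\vol(\scrQ(G)) ~=~ \int_{[0,1]^V}\prod_{ij\in E}\min(t_i,t_j)\,dt
~=~ \vol(\scrO(G)) ~=~ \frac{e(G)}{d!}.
\]
\end{lem}

\begin{proof}
Fix $x\in[0,1]^V$, and put $t_i:=2\min(x_i,1-x_i)$. In $\scrQ(G)$, each
$y_{ij}$ ranges, independently of the others, from $\max(0,x_i+x_j-1)$ to
$\min(x_i,x_j)$. This interval has length
\[
\min(x_i,\,x_j,\,1-x_i,\,1-x_j) ~=~ \tfrac12\min(t_i,t_j).
\]
If $x$ is uniform on $[0,1]^V$, then so is $t$, which gives the first
equality. Integrating out $r$ in $\scrO(G)$ gives the second.
\end{proof}

\section{Cycles}\label{sec:cycles}

Fix $m\geq3$, and index the vertices of $C_m$ modulo $m$. We abbreviate
$y_i:=y_{i,i+1}$, $\scrP:=\scrP(C_m)$ and $\scrQ:=\scrQ(C_m)$. The count
in the next lemma goes back to Kreweras \cite{Kreweras}.

\begin{lem}\label{lem:QC}
$\displaystyle \vol(\scrQ)=\frac{mA_{2m-1}}{2^m(2m)!}$.
\end{lem}

\begin{proof}
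We count the orderings with $t_1>r_{12}<t_2>\cdots<t_m>r_{m1}<t_1$. The
least variable is one of the $m$ variables $r_{i,i+1}$. The only
condition on the other $2m-1$ is that they alternate, read around the
cycle from $t_{i+1}$ to $t_i$. So $e(C_m)=mA_{2m-1}$, and
Lemma~\ref{lem:Q} applies.
\end{proof}

Let $D$ be the digraph with nodes $(i,a)$, for $i$ modulo $m$ and
$a\in\{0,1\}$, and with all arcs $(i,a)\to(i+1,b)$. For fixed $i$, these
four arcs make up \emph{level} $i$. Given $(x,y)\in\R^{2m}$, we put the
following flows on them:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & \text{to }(i+1,0) & \text{to }(i+1,1)\\ \hline
\text{from }(i,0) & 1-x_i-x_{i+1}+y_i & x_{i+1}-y_i\\
\text{from }(i,1) & x_i-y_i & y_i
\end{array}
\]
Inflow and outflow both equal $x_i$ at node $(i,1)$, and both equal
$1-x_i$ at node $(i,0)$. So we have a circulation with total flow $1$ on
each level. Conversely, every such circulation comes from exactly one
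point: $x_i$ is the flow through $(i,1)$, $y_i$ is the flow on
$(i,1)\to(i+1,1)$, and the rest of the table is then forced. We identify
points with their circulations. By \ref{F0}--\ref{F3}, \emph{the points
of $\scrQ$ are the nonnegative ones}.

The length of a simple directed cycle of $D$ is a multiple of $m$ and is
at most $2m$, so there are two kinds.
\begin{itemize}
\item A \emph{short cycle} has length $m$ and visits nodes $(i,a_i)$,
where $a\in\{0,1\}^m$ is arbitrary. Flow $1$ along it is the binary point
with $x=a$.
\item A \emph{long cycle} $H$ visits all $2m$ nodes. Flow $\frac12$ along
it is a point $v_H$ of $\scrQ$.
\end{itemize}
On each level, a long cycle uses either the two \emph{straight} arcs
($b=a$) or the two \emph{crossed} arcs ($b\neq a$). A choice of one such
pair on each level forms a single cycle exactly when one trip around
exchanges $(1,0)$ and $(1,1)$, that is, when the number of crossed levels
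is odd. Hence there are $2^{m-1}$ long cycles.

The next lemma is the usual cycle argument for network flows.

\begin{lem}\label{lem:vertices}
Every vertex of $\scrQ$ is a binary point or one of the points $v_H$.
\end{lem}

\begin{proof}
Let $q$ be a vertex. Following arcs of positive flow until a node
repeats, we find a simple directed cycle on which $q$ is positive. Let
$p\in\scrQ$ be the point associated with that cycle. For small
$\delta>0$, both $q\pm\delta(p-q)$ have nonnegative flows, and so lie in
$\scrQ$. Therefore $q=p$.
\end{proof}

The \emph{chords} of a long cycle $H$ are the $2m$ arcs of $D$ outside
$H$. Let $T_H:\R^{2m}\to\R^{2m}$ be the affine map that lists the flows
on the chords, and let $s_H$ be the sum of these flows.

\begin{lem}\label{lem:simplex}
For each long cycle $H$, the set $W_H:=\{q\in\scrQ : s_H(q)\leq1\}$ is a
simplex of volume $\frac{1}{2\,(2m)!}$. The equation $s_H=1$ defines a
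facet of $W_H$, and this facet is contained in $\scrP$.
\end{lem}

\begin{proof}
Put $\varepsilon_i:=1$ if $H$ is straight on level $i$, and
$\varepsilon_i:=-1$ if it is crossed. The two chord flows on that level
are, respectively,
\[
(x_i-y_i,~ x_{i+1}-y_i) \qquad\text{or}\qquad
(y_i,~ 1-x_i-x_{i+1}+y_i).
\]
Subtracting the second entry from the first does not change the
determinant of $T_H$. It turns the first entry into
$x_i-\varepsilon_ix_{i+1}$ plus a constant, while the second entry is
$\pm y_i$ plus a function of $x$. So, up to sign, the determinant of
$T_H$ is that of $x\mapsto(x_i-\varepsilon_ix_{i+1})_{i=1}^m$. Only the
identity and the cyclic shift contribute to the latter, which equals
$1-\varepsilon_1\cdots\varepsilon_m=2$. Thus $T_H$ is a bijection that
doubles volumes.

A chord, followed by the path in $H$ from its head back to its tail,
forms a simple directed cycle. This cycle skips the node that follows the
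tail on $H$, so it is short. It uses no other chord, so $T_H$ maps its
binary point to the unit vector of the given chord. Also, $T_H(v_H)=0$.

The convex set $T_H(W_H)$ therefore contains every vertex of the standard
simplex $\Delta:=\{u\in\R^{2m} : u\geq0,~\sum_k u_k\leq1\}$. It lies in
$\Delta$, because flows in $\scrQ$ are nonnegative. So
$T_H(W_H)=\Delta$, which has volume $1/(2m)!$, and the facet $s_H=1$ of
$W_H$ is the convex hull of the $2m$ binary points just found.
\end{proof}

The inequalities $s_H\geq1$ are Padberg's odd cycle inequalities. We now
see why they suffice.

\begin{lem}\label{lem:partition}
We have
$\scrP=\{q\in\scrQ : s_H(q)\geq1 \text{ for every long cycle } H\}$.
Moreover, no point of $\scrQ$ violates two of these inequalities.
\end{lem}

\begin{proof}
Call the polytope on the right $R$. A short cycle cannot be contained in
a long cycle $H$, so it uses a chord of $H$. Hence $\scrP\subseteq R$.
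Conversely, let $q$ be a vertex of $R$. If $s_H(q)=1$ for some $H$, then
$q\in\scrP$ by Lemma~\ref{lem:simplex}. Otherwise, $R$ and $\scrQ$
coincide near $q$, so $q$ is a vertex of $\scrQ$. It is not any $v_H$,
because $s_H(v_H)=0$, so it is a binary point by
Lemma~\ref{lem:vertices}. Hence $R\subseteq\scrP$.

Distinct long cycles $H$ and $H'$ differ on at least two levels, because
each has an odd number of crossed levels. On such a level, their chords
together are all four arcs, which carry total flow $1$. So
$s_H+s_{H'}\geq2$ on $\scrQ$.
\end{proof}

The formula of Lee and Skipper is now a subtraction.

\begin{thm}[Lee and Skipper \cite{LS}]\label{thm:main}
For $m\geq3$,
\[
\vol(\scrP(C_m)) ~=~ \vol(\scrQ(C_m))-\frac{2^{m-1}}{2\,(2m)!}
~=~ \frac{mA_{2m-1}}{2^m(2m)!}-\frac{2^{m-2}}{(2m)!}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:partition}, $\scrQ\setminus\scrP$ is the disjoint union
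of the $2^{m-1}$ sets $\{q\in\scrQ : s_H(q)<1\}$. Each is a simplex $W_H$
with one facet deleted. Lemmas~\ref{lem:QC} and \ref{lem:simplex} supply
the volumes.
\end{proof}

For $m=3$, we get $\frac1{120}-\frac1{360}=\frac1{180}$. Multiplying by
the determinant $2^3$ of the covariance map gives $\frac{2}{45}$, the
known volume of the cut polytope of $K_4$ (see \cite[Table 1]{ADD}).

\section{Other sparse graphs}\label{sec:other}

For completeness, we deduce Theorems 7, 10 and 5 of \cite{LS} from
Lemma~\ref{lem:Q}. Let $S_m$ and $P_m$ be the star and the path with $m$
edges.

\begin{cor}
$\displaystyle \vol(\scrQ(S_m))=\frac{(m!)^2}{(2m+1)!}$ and
$\displaystyle \vol(\scrQ(P_m))=\frac{A_{2m+1}}{2^m(2m+1)!}$.
\end{cor}

\begin{proof}
In the star, write the variable of the center as $t=2x$. Each leaf
contributes the factor $\frac12\int_0^1\min(t,t')\,dt'=x(1-x)$, so the
volume is
\[
2\int_0^{1/2}x^m(1-x)^m\,dx ~=~ \int_0^1x^m(1-x)^m\,dx
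~=~ \frac{(m!)^2}{(2m+1)!}.
\]
For the path, $e(P_m)=A_{2m+1}$ by definition.
\end{proof}

For bounded treewidth, \cite{LS} calls on an algorithm for counting
linear extensions. We can instead apply standard variable elimination to
the integral; compare \cite[\S7.4]{Lee} for series-parallel graphs. To
\emph{eliminate} a vertex is to make its neighbors pairwise adjacent and
then delete it. We use the following well-known fact (see
\cite{Bodlaender}). For fixed $k$ and a graph of treewidth at most $k$,
one can find in polynomial time a tree decomposition of width at most
$k$, and hence an order in which each vertex has at most $k$ neighbors
when it is eliminated.

\begin{cor}
For fixed $k$, the numbers $\vol(\scrO(G))$ and $\vol(\scrQ(G))$ can be
computed in polynomial time for graphs $G$ of treewidth at most $k$.
\end{cor}

\begin{proof}
Start with the factors $\min(t_i,t_j)$, and take the vertices $v$ in such
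an order. Replace the factors that involve $t_v$ by the integral of their
product over $t_v\in[0,1]$. The variables of each factor always form a
clique of the current graph, so a step involves at most $k+1$ variables.

For each ordering of its variables, a factor is a polynomial of degree at
most $d$. Products preserve this form. So do the integrals, which we
split at the other variables into at most $k+1$ intervals. Thus a factor
is stored in at most $(k+1)!\,(d+1)^{k+1}$ coefficients. If $j\leq n$
integrations went into a factor, then its denominators divide $(d!)^j$,
and the absolute values of the coefficients of each of its polynomials
sum to at most $(2k+2)^j$. So all bit lengths are polynomial as well.
\end{proof}

\section{Future work}\label{sec:future}

By Theorem~\ref{thm:main}, the fraction of $\scrQ(C_m)$ that lies outside
$\scrP(C_m)$ is $1/g_m$, where $g_m:=mA_{2m-1}/4^{m-1}$. The values
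$3,17,155,\dots$ are the unsigned Genocchi numbers, which are integers.
Is there a natural dissection of $\scrQ(C_m)$ that explains this?

The circulation model also makes sense for variables with $\ell>2$
values, where a simple cycle can wind around up to $\ell$ times. A chord
then need not close a short cycle, so the proof of
Lemma~\ref{lem:simplex} does not carry over. It would be interesting to
know whether the convex hull of the short cycles still has a simple
volume formula.

\begin{thebibliography}{99}

\bibitem{AQBTC}
M. Ara\'ujo, M.T. Quintino, C. Budroni, M. Terra Cunha, A. Cabello,
All noncontextuality inequalities for the $n$-cycle scenario,
Phys. Rev. A 88 (2013) 022118; arXiv:1206.3212.

\bibitem{ADD}
D. Avis, L. Devroye, A. Deza,
On the volumes of the elliptope, metric polytope, and cut polytope,
arXiv:2604.16735 (2026).

\bibitem{Bierhorst}
P. Bierhorst,
Geometric decompositions of Bell polytopes with practical applications,
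J. Phys. A 49 (2016) 215301; arXiv:1511.04127.

\bibitem{Bodlaender}
H.L. Bodlaender,
A linear-time algorithm for finding tree-decompositions of small
treewidth, SIAM J. Comput. 25 (1996) 1305--1317.

\bibitem{KOI}
A. Kharoof, C. Okay, S. Ipek,
Extremal simplicial distributions on cycle scenarios with arbitrary
outcomes, arXiv:2406.19961 (2024).

\bibitem{KLS}
C.-W. Ko, J. Lee, E. Steingr\'{\i}msson,
The volume of relaxed Boolean-quadric and cut polytopes,
Discrete Math. 163 (1997) 293--298.

\bibitem{Kreweras}
G. Kreweras,
Les pr\'eordres totaux compatibles avec un ordre partiel,
Math. Sci. Humaines 53 (1976) 5--30.

\bibitem{Lee}
J. Lee,
Exact volume computation for Boolean quadric polytopes of
series-parallel graphs, arXiv:2610.00734 (2026).

\bibitem{LM}
J. Lee, W.D. Morris, Jr.,
Geometric comparison of combinatorial polytopes,
Discrete Appl. Math. 55 (1994) 163--182.

\bibitem{LS}
J. Lee, D. Skipper,
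Volume computation for sparse boolean quadric relaxations,
Discrete Appl. Math. 275 (2020) 79--94. Results are numbered as in
arXiv:1703.02444.

\bibitem{Padberg}
M. Padberg,
The boolean quadric polytope: some characteristics, facets and relatives,
Math. Programming 45 (1989) 139--172.

\bibitem{Stanley}
R.P. Stanley,
Two poset polytopes, Discrete Comput. Geom. 1 (1986) 9--23.

\end{thebibliography}

\end{document}
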